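# Online Factorization of Markov Chains: A Short Convergence Proof by Exact Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principal components of a Markov chain can be learned online from a single random walk. Yang, Braverman, Zhao and Wang proposed a generalized Hebbian algorithm for this task, and derived its global convergence and sample complexity by joining two diffusion approximations. In this paper, we give a direct proof. We record each iterate by the slope of its column space and by a rescaled measure of its failure to be orthonormal. In these coordinates the mean dynamics is exactly linear, diagonal and contracting. One second-moment inequality then gives the sample complexity of the discrete algorithm, with no limiting process and no division into phases. The same inequality gives the ODE limit and, together with Donsker's theorem, the Ornstein–Uhlenbeck limit.

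# 1 Introduction

Many networks, such as the traffic network of a city, are observed only through the movements that take place on them. Yang, Braverman, Zhao and Wang [17] model such data as a random walk on $m$ states and learn an $r$-dimensional representation of each state by a generalized Hebbian algorithm (GHA). Their main result is that GHA converges globally and reaches squared subspace error $\epsilon$ after

$$N=\mathcal O\Big(\frac{rB}{\epsilon\Delta^2}\log\frac{\gamma^2B}{\epsilon\Delta}\Big) \tag{1}$$

updates, with failure probability at most $1/10$ as $\epsilon\to0$. Here $\Delta$ is a singular value gap, $B$ is a variance bound, and $\gamma$ measures the initial error.

Their argument has three steps. An ordinary differential equation (ODE) describes the early iterates [17, Theorem 1]. A stochastic differential equation (SDE) describes the late iterates [17, Theorem 2]. The two are then joined to give (1) [17, Lemma 2]. Both limits come from a general diffusion approximation theorem [5]. They hold on bounded intervals of rescaled time, whereas (1) needs an interval of length about $\log(1/\epsilon)$. Accordingly, [17, Remark 1] transfers (1) to the discrete algorithm under the proviso that the approximations are accurate enough.

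In this paper, we prove all three statements from one linear recursion, and we remove the proviso. The obstacle is that GHA never orthonormalizes its iterate. Its mean data matrix is indefinite, so departures from orthonormality can grow (see [14] for the deterministic flow). We observe that this defect, measured in the right basis, obeys a contracting linear equation just as the subspace error does. A single estimate therefore controls both, from the first step to the last.

Our proof builds on known ideas. The slope matrix $T$ below is classical and is used in [1, 7, 17]. Xu and Li [15] write its evolution as a linear contraction plus noise, for Oja's algorithm with orthonormalization and independent data. The mean flow of GHA was solved through a Riccati equation by Yan, Helmke and Moore [16], and our coordinates are one way of expressing that solvability. Stopped second-moment estimates are standard in stochastic approximation [9]. Our contribution is to add the defect coordinate $Q$ to the stochastic analysis, which makes these elementary tools sufficient.

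**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For a pair of matrices, $\|(T,Q)\|^2=\|T\|^2+\|Q\|^2$. We write $[X;Y]$ for $X$ stacked above $Y$, and $e_i$ for a standard unit vector. The principal angles between the column spaces of two rank-$r$ matrices are denoted by $\Theta(\widehat U,U)$. If $U$ has orthonormal columns, then $\|\sin\Theta(\widehat U,U)\|=\min_M\|U-\widehat UM\|$.

# 2 Preliminaries

We first recall the setting of [17].

**Markov Chains:** Let $s^{(0)},s^{(1)},\dots$ be an irreducible Markov chain on $\{1,\dots,m\}$ with transition matrix $P$ and stationary distribution $\mu$. Put $D=\mathrm{diag}(\mu)$, and let $\mu_{\max},\mu_{\min}$ be the extreme entries of $\mu$. The initial state is arbitrary, and reversibility is not assumed.

**Definition 1** (Nearly Low-Rank Chains). *Write $DP=F_1+F_2$, where $F_1=U\Sigma V^\top$ is the rank-$r$ truncated singular value decomposition. The chain is nearly low-rank if*

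$$\Delta:=\sigma_r(F_1)-\|F_2\|_2>0,$$

*where $\sigma_r(F_1)$ is the $r$-th largest singular value.*

This is the form in which the condition is used in [17, Section 3.1], where $U,V$ are identified with the leading singular vectors of $DP$.

**Our Problem of Interest:** For such a chain, we bound the number of updates that GHA needs to estimate the column spaces of $U$ and $V$.

# 3 Method

## 3.1 The Algorithm

A transition $(s,s')$ is encoded by the symmetric matrix

$$A(s,s')=\begin{bmatrix}0&e_se_{s'}^\top\\ e_{s'}e_s^\top&0\end{bmatrix}\in\mathbb R^{2m\times2m},\qquad \|A(s,s')\|_2=1 .$$

Given a block length $\tau\ge2$, let $A^{(k)}=A(s^{((k+1)\tau-1)},s^{((k+1)\tau)})$ for $k\ge0$. Algorithm 1 of [17], whose update is also known as Oja's subspace rule [11], iterates

$$W_{k+1}=W_k+\eta\,g_{A^{(k)}}(W_k),\qquad g_A(W)=(I-WW^\top)AW. \tag{2}$$

It obtains $W_0\in\mathbb R^{2m\times r}$ by orthonormalizing an independent standard Gaussian matrix, and it outputs $[\widehat U;\widehat V]=\sqrt2\,W_N$. We treat $W_0$ as deterministic until Remark 1.

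Let $A$ be a *stationary sample*, that is, $A=A(s,s')$ with $s\sim\mu$ and $s'$ drawn from row $s$ of $P$. The eigenvalues $\sigma_1\ge\dots\ge\sigma_{2m}$ of $\mathbb EA$ are the singular values of $DP$ and their negatives. Hence

$$|\sigma_i|\le1,\qquad \sigma_r-\sigma_{r+1}\ge\Delta,\qquad \sigma_r\ge\Delta. \tag{3}$$

Choose an orthogonal matrix $R=[R_1,R_2]$ of corresponding eigenvectors with $R_1=[U;V]/\sqrt2$. The substitution $W\mapsto R^\top W$, $A\mapsto R^\top AR$ preserves (2), and **we work in this basis from now on**. Splitting off the first $r$ coordinates, we write

$$W=\begin{bmatrix}X\\Y\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad \mathbb EA=\Lambda=\begin{bmatrix}\Lambda_1&0\\0&\Lambda_2\end{bmatrix}.$$

Rows of the lower blocks are indexed by $i=r+1,\dots,2m$.

Let $B>0$ be any number such that $\mathbb E\|A_{21}u\|^2\le B$ for all unit vectors $u\in\mathbb R^r$. The constant of [17, Assumption 2] has this property. So does $B=\mu_{\max}\le1$, because $\mathbb EA^2=\mathrm{diag}(D,D)$ in the original basis.

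## 3.2 Coordinates That Linearize the Mean Dynamics

When $X$ is invertible, define

$$\phi(W)=(T,Q),\qquad T=YX^{-1},\qquad Q=X^{-\top}(W^\top W-I)X^{-1}.$$

Thus $T=0$ means that $W$ spans the target subspace, and $Q=0$ means that its columns are orthonormal. Define also the linear map

$$L(T,Q)=(T\Lambda_1-\Lambda_2T,\ \ \Lambda_1Q+Q\Lambda_1).$$

It multiplies the entry $T_{ij}$ by $\sigma_j-\sigma_i$ and the entry $Q_{jl}$ by $\sigma_j+\sigma_l$. By (3), all these factors lie in $[\Delta,2]$. Hence for $\eta\le1/2$ and every pair $z=(T,Q)$,

$$\|(I-\eta L)z\|\le(1-\eta\Delta)\|z\|. \tag{4}$$

**Lemma 1** (Exact Linearization). *For any symmetric $A$, the derivative of $\phi$ at $W$ in the direction $g_A(W)$ equals*

$$f_A(T,Q):=\big(A_{21}+A_{22}T-TJ,\ \ -J^\top Q-QJ\big),\qquad J=A_{11}+A_{12}T.$$

*In particular, $f_A$ is linear in $A$, $f_A(0)=(A_{21},0)$, and $f_\Lambda(z)=-Lz$.*

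# 4 Theory

We proceed in two steps. (1) We write the iterates as a damped linear recursion. (2) We read off the ODE limit, the SDE limit and the sample complexity. None of these three theorems uses the other two. The proofs are in Appendix A.

Fix $\gamma>0$, which will bound $\|T_0\|$. The letter $C$ denotes constants that depend only on the chain, $r$, $B$ and $\gamma$. The same holds for the threshold in "small $\eta$". Terms $o(1)$ refer to $\eta\to0$ and are uniform in $k$.

## 4.1 Bias After Down Sampling

Let $P^*=D^{-1}P^\top D$. The merging conductance [10] is

$$\Phi=\min_{0<\mu(\Omega)\le1/2}\ \frac1{\mu(\Omega)}\sum_{j\in\Omega,\ \ell\notin\Omega}\mu_j(PP^*)_{j\ell}.$$

As in [17], we take $\Phi>0$ and

$$\tau\ge\Big\lfloor\frac2{\Phi^2}\log\Big(\frac1\eta\sqrt{\frac{\mu_{\max}}{\mu_{\min}}}\Big)\Big\rfloor .$$

Let $\beta$ be the largest total variation distance between a row of $P^{\tau-1}$ and $\mu$. The only consequence of this choice that we need is the standard estimate

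$$\beta=o(\sqrt\eta), \tag{5}$$

which we verify in Section A.6.

Let $\mathcal F_k$ be the history of the walk up to time $k\tau$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Given $\mathcal F_k$, the law of $A^{(k)}$ is within total variation $\beta$ of the stationary law. With $\xi_k=(A^{(k)}_{21},0)$, this gives

$$\|\mathbb E_kA^{(k)}-\Lambda\|\le C\beta,\qquad \|\mathbb E_k\xi_k\|\le C\beta,\qquad \mathbb E_k\|\xi_k\|^2\le rB+C\beta. \tag{6}$$

## 4.2 Linear Characterization of the Algorithm

All of our error estimates come from the following inequality.

**Lemma 2** (Damped Recursions). *Let $\eta\le1/2$ and $x_{k+1}=(I-\eta L)x_k+\eta v_k$, with $x_0$ deterministic. Suppose that $v_k$ is bounded and $\mathcal F_{k+1}$-measurable, and that $\|\mathbb E_kv_k\|\le b$. Put $a_k=\mathbb E\|v_k\|^2+b^2/(\eta\Delta)$. Then*

$$\mathbb E\|x_{k+1}\|^2\le(1-\eta\Delta)\,\mathbb E\|x_k\|^2+\eta^2a_k. \tag{7}$$

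*If $x_0=0$, then for all $h>0$,*

$$\mathbb P\Big[\max_{k\le N}\|x_k\|\ge h\Big]\le\frac{\eta^2}{h^2}\sum_{k<N}a_k. \tag{8}$$

We apply it on the region

$$\mathcal K=\{W:\ X\text{ is invertible},\ \|T\|\le\gamma+1,\ \|Q\|\le1/2\}.$$

We denote the noiseless trajectory by $\bar z_k=(\bar T_k,\bar Q_k)=(I-\eta L)^k\phi(W_0)$.

**Lemma 3** (Linear Representation). *Suppose that $\|T_0\|\le\gamma$, $\|Q_0\|\le1/4$, and $\eta$ is small. There is an adapted process $z_{k+1}=(I-\eta L)z_k+\eta w_k$, with $z_0=\phi(W_0)$, such that for all $k$, $N$ and $h>0$:*

**(a)** $\|w_k\|\le C$, $\ \|\mathbb E_kw_k\|\le C(\beta+\eta)$, *and* $\ \|w_k-\xi_k\|\le C(\|z_k\|+\eta)$;

**(b)** $\mathbb P[\max_{k\le N}\|z_k-\bar z_k\|\ge h]\le CN\eta^2/h^2$;

**(c)** *with probability at least $1-CN\eta^2$, we have $W_k\in\mathcal K$ and $\phi(W_k)=z_k$ for all $k\le N$;*

**(d)** $\mathbb E\|z_k\|^2\le\|z_0\|^2e^{-k\eta\Delta/2}+6rB\eta/\Delta$.

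By (c), the representation is valid for $o(\eta^{-2})$ steps. By (d), convergence takes only about $\eta^{-1}\log(1/\eta)$ steps. This is why a single phase suffices.

## 4.3 ODE Characterization of the Algorithm

For $i>r$, the quantity $\widetilde\gamma_i^{(\eta)}(t)$ of [17] is the norm of row $i$ of $T_{\lfloor t/\eta\rfloor}$.

**Theorem 1** (ODE Convergence). *Let $W_0$ have orthonormal columns, with $X_0$ invertible. As $\eta\to0$, we have $\phi(W_{\lfloor t/\eta\rfloor})\to e^{-tL}\phi(W_0)$ in probability, uniformly on bounded time intervals. In particular, $\widetilde\gamma_i^{(\eta)}$ converges to the function $\widetilde\gamma_i\ge0$ given by*

$$\widetilde\gamma_i^2(t)=\sum_{j\le r}(T_0)_{ij}^2\,e^{2(\sigma_i-\sigma_j)t}, \tag{9}$$

*which satisfies $\frac{d}{dt}\widetilde\gamma_i^2=b_i(t)\,\widetilde\gamma_i^2$ with $b_i(t)\le2(\sigma_i-\sigma_r)$.*

In [17, Theorem 1], $b_i$ is called a constant. Formula (9) shows that it generally varies with $t$ when $\sigma_1>\sigma_r$. The upper bound on $b_i$ is what is derived and used there.

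## 4.4 SDE Characterization of the Algorithm

We now let $W_0$ depend on $\eta$ and assume that $\phi(W_0)\to0$. For orthonormal $W_0$, this follows from the hypothesis $\|\sin\Theta\|^2=\mathcal O(\eta^{1/c})$ of [17, Theorem 2], which we need only at time zero. We do not require exact orthonormality, so $W_0$ may be an iterate of an earlier run.

Following [17], choose an orthogonal $\Gamma$ such that $\Gamma W_0^\top\Lambda W_0\Gamma^\top$ is diagonal with nonincreasing entries, and set

$$\zeta^{(\eta)}(t)=\eta^{-1/2}\,Y_{\lfloor t/\eta\rfloor}\Gamma^\top .$$

Let $\mathcal M$ be the matrix Brownian motion whose covariance at time one is that of the stationary block $A_{21}$.

**Theorem 2** (SDE Convergence). *Suppose that $\phi(W_0)\to0$ as $\eta\to0$. The following weak limits hold on bounded time intervals.*

**(i)** *The process $\eta^{-1/2}(T_{\lfloor t/\eta\rfloor}-\bar T_{\lfloor t/\eta\rfloor})$ converges to the solution, started at zero, of*

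$$d\Xi=(\Lambda_2\Xi-\Xi\Lambda_1)\,dt+d\mathcal M. \tag{10}$$

**(ii)** *If the initial data $\zeta^{(\eta)}(0)$ and $X_0\Gamma^\top$ converge, then $\zeta^{(\eta)}$ converges to a process whose entries satisfy*

$$d\zeta_{ij}=K_{ij}\zeta_{ij}\,dt+G_{ij}\,d\mathcal B_{ij},\qquad K_{ij}=\sigma_i-\sigma_j\le\sigma_i-\sigma_r,\qquad \sum_{i>r}G_{ij}^2\le B .$$

*Here the $G_{ij}$ are constants and the $\mathcal B_{ij}$ are standard Brownian motions, possibly correlated.*

Part (ii) is [17, Theorem 2] with the initial data made explicit. Convergence of $\zeta^{(\eta)}(0)$ is necessary for the conclusion. Convergence of $X_0\Gamma^\top$ always holds along subsequences. It fixes the frame, on which $G_{ij}$ can depend when singular values are repeated. Part (i) also covers starting points for which $\zeta^{(\eta)}(0)$ diverges.

## 4.5 Sample Complexity of the Algorithm

We now state the main result, which concerns the discrete iterates (2) themselves.

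**Theorem 3** (Global Convergence and Sample Complexity). *Fix $\delta\in(0,1)$ and $\gamma>0$. For all sufficiently small $\epsilon>0$, set*

$$\eta=\frac{\delta\epsilon\Delta}{36\,rB},\qquad N=\Big\lceil\frac{72\,rB}{\delta\epsilon\Delta^2}\log\frac{6\gamma^2}{\delta\epsilon}\Big\rceil .$$

*Then for every $W_0$ with orthonormal columns and $\|T_0\|\le\gamma$, the output after $N$ updates satisfies*

$$\|\sin\Theta(\widehat U,U)\|^2+\|\sin\Theta(\widehat V,V)\|^2\le\epsilon$$

*with probability at least $1-\delta$.*

Take $\delta=1/10$ and $\gamma^2=\|T_0\|^2=\sum_{i>r}\widetilde\gamma_i^2(0)$. The ratio of the logarithm above to the one in (1) tends to one as $\epsilon\to0$. We thus obtain [17, Lemma 2], with an absolute constant in (1).

**Remark 1.** *For the Gaussian initialization, $\|T_0\|^2\le16mr^3/\delta^3$ with probability at least $1-\delta$ (Section A.6). Taking $\delta=1/20$, the randomly initialized algorithm succeeds with probability at least $9/10$ after $\mathcal O\big(\frac{rB}{\epsilon\Delta^2}\log\frac m\epsilon\big)$ updates, for all small $\epsilon$. This gives the conclusion of [17, Remark 1] without its proviso.*

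# 5 Conclusions and Discussions

In the coordinates $(T,Q)$, GHA is a stable linear recursion with bounded noise and small bias. Its convergence theory follows from that description. We compare this argument with the closest earlier ones.

**(1)** The analysis of [17] invokes the diffusion approximation theorem twice, treats independent and dependent data in turn, and joins the two limits. The later work [3] follows the same method with three stages. Our proof of Theorem 3 uses the product rule, Taylor's formula and a stopped second moment. It also controls the loss of orthonormality over the whole run.

**(2)** The finite-sample analyses [1, 7, 12, 15] concern independent data and Oja's algorithm with orthonormalization, whose column space is that of a random matrix product. The iteration (2) does not have this form. The unnormalized rule is treated in [4] and Markov data in [8], both for $r=1$.

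**(3)** The works in (2) give explicit burn-in conditions. Our Theorem 3, like the result of [17], holds once $\epsilon$ is below a problem-dependent threshold, which we have not quantified.

The clustering statement [17, Theorem 3] is a separate deterministic step that takes the accuracy bound as a hypothesis. We do not revisit it.

# A Proof Details

## A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $H=W^\top AW$ and $S=W^\top W-I$. A dot denotes the derivative in the direction $\dot W=AW-WH$. Since $Y=TX$ and $W^\top\dot W=-SH$, we have

$$\dot X=JX-XH,\qquad \dot Y=(A_{21}+A_{22}T)X-YH,\qquad \dot S=-SH-HS .$$

The derivative of $X^{-1}$ is therefore $HX^{-1}-X^{-1}J$. In the product rule, all terms containing $H$ cancel:

$$\begin{aligned}
\dot T&=A_{21}+A_{22}T-YHX^{-1}+YHX^{-1}-TJ=A_{21}+A_{22}T-TJ,\\
\dot Q&=X^{-\top}(HS+\dot S+SH)X^{-1}-J^\top Q-QJ=-J^\top Q-QJ .
\end{aligned}$$

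For $A=\Lambda$ we have $J=\Lambda_1$, so $f_\Lambda=-L$. □

*Proof of Lemma 2.* Split $x_{k+1}$ into its conditional mean and a centered part. By (4) and convexity of the square,

$$\begin{aligned}
\mathbb E_k\|x_{k+1}\|^2&\le\Big((1-\eta\Delta)\|x_k\|+\eta\Delta\cdot\frac b\Delta\Big)^2+\eta^2\,\mathbb E_k\|v_k\|^2\\
&\le(1-\eta\Delta)\|x_k\|^2+\frac{\eta b^2}\Delta+\eta^2\,\mathbb E_k\|v_k\|^2 .
\end{aligned}$$

Taking expectations gives (7). For (8), let $\rho$ be the first $k$ with $\|x_k\|\ge h$. Replace $1-\eta\Delta$ by $1$ in the last line, multiply by $\mathbf 1_{\{k<\rho\}}$, take expectations, and sum over $k<N$. The sum telescopes, so

$$h^2\,\mathbb P[\rho\le N]\le\mathbb E\|x_{\min(\rho,N)}\|^2\le\eta^2\sum_{k<N}a_k .\qquad\square$$

## A.2 Proof of Lemma 3

*Proof.* The definition of $Q$ can be rewritten in two ways:

$$W^\top W=I+X^\top QX,\qquad (XX^\top)^{-1}=I+T^\top T-Q. \tag{11}$$

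On $\mathcal K$, the first gives $\|W\|_2^2\le1+\frac12\|W\|_2^2$, so $W$ is bounded. The second shows that $X^{-1}$ is bounded. Hence $\mathcal K$ is a compact subset of the open set $\{\det X\ne0\}$. It follows that $\phi$ has bounded second derivatives on a fixed neighborhood of $\mathcal K$. For small $\eta$, a step of (2) from $\mathcal K$ has length at most $C\eta$ and stays in that neighborhood.

**(a)** Let $\nu$ be the first $k$ with $W_k\notin\mathcal K$. For $k<\nu$, define $w_k$ by

$$\phi(W_{k+1})=(I-\eta L)\phi(W_k)+\eta w_k .$$

For $k\ge\nu$, set $w_k=\xi_k$. Then $z_k=\phi(W_k)$ for all $k\le\nu$.

On the event $\{k<\nu\}\in\mathcal F_k$, Taylor's formula and Lemma 1 give

$$\|w_k-f_{A^{(k)}-\Lambda}(z_k)\|\le C\eta .$$

The map $f_A(z)$ is linear in $A$ and polynomial in $z$. Moreover $\|z_k\|\le\gamma+2$ and $f_{A^{(k)}-\Lambda}(0)=\xi_k$. Together with (6), this proves (a) on $\{k<\nu\}$. On $\{k\ge\nu\}$, (a) is immediate from (6).

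By (5), we may now apply Lemma 2 with $v_k=w_k$ and $b=C(\beta+\eta)$, for which $b^2/(\eta\Delta)=o(1)$.

**(b)** Apply (8) to $x_k=z_k-\bar z_k$, using $a_k\le C$.

**(c)** The map $I-\eta L$ shrinks every entry, so $\|\bar T_k\|\le\gamma$ and $\|\bar Q_k\|\le1/4$. Thus $\nu\le N$ forces $\|z_\nu-\bar z_\nu\|\ge1/4$. By (b), $\mathbb P[\nu\le N]\le CN\eta^2$.

**(d)** By (a) and (6),

$$\mathbb E\|w_k\|^2\le2\,\mathbb E\|\xi_k\|^2+2\,\mathbb E\|w_k-\xi_k\|^2\le2rB+C\,\mathbb E\|z_k\|^2+o(1).$$

Apply (7) to $x_k=z_k$. For small $\eta$,

$$\begin{aligned}
\mathbb E\|z_{k+1}\|^2&\le(1-\eta\Delta+C\eta^2)\,\mathbb E\|z_k\|^2+(2rB+o(1))\eta^2\\
&\le(1-\eta\Delta/2)\,\mathbb E\|z_k\|^2+3rB\eta^2 .
\end{aligned}$$

Iterating gives (d). □

## A.3 Proof of Theorem 1

*Proof.* Choose $\gamma>\|T_0\|$, fix $t_0$, and take $N=\lfloor t_0/\eta\rfloor$. Then $N\eta^2\to0$. By Lemma 3(b) and (c), $\max_{k\le N}\|\phi(W_k)-\bar z_k\|\to0$ in probability. Also $(I-\eta L)^{\lfloor t/\eta\rfloor}\to e^{-tL}$ uniformly on $[0,t_0]$. Since $L$ is diagonal, (9) follows. Differentiating (9) and using $\sigma_j\ge\sigma_r$ for $j\le r$ gives the bound on $b_i$. □

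## A.4 Proof of Theorem 2

We use Donsker's theorem [2] in the following form. If $\xi'_k$ are i.i.d., bounded, centered random vectors, then $\sqrt\eta\sum_{k<\lfloor t/\eta\rfloor}\xi'_k$ converges weakly, on bounded time intervals, to Brownian motion with covariance $\mathrm{Cov}(\xi'_0)$.

*Proof.* Take $\gamma=1$, fix $t_0$, and let $N=\lfloor t_0/\eta\rfloor$. By Lemma 3(c), we may replace $\phi(W_k)$ by $z_k$ for $k\le N$. Since $z_0\to0$, Lemma 3(d) gives

$$\sup_k\mathbb E\|z_k\|^2\to0. \tag{12}$$

**(i)** At step $k$, use a maximal coupling to draw $A'^{(k)}$ so that, given $\mathcal F_k$, it has the stationary law and differs from $A^{(k)}$ with probability at most $\beta$. Include the independent randomness used for this draw in $\mathcal F_{k+1}$. The variables $\xi'_k=(A'^{(k)}_{21},0)$ are then i.i.d. and centered. Define

$$y_0=0,\qquad y_{k+1}=(I-\eta L)y_k+\sqrt\eta\,\xi'_k .$$

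The process $x_k=z_k-\bar z_k-\sqrt\eta\,y_k$ satisfies the hypotheses of Lemma 2 with $v_k=w_k-\xi'_k$ and $b=C(\beta+\eta)$. By Lemma 3(a), (5) and (12),

$$a_k\le C\big(\mathbb E\|z_k\|^2+\eta^2+\beta\big)+\frac{b^2}{\eta\Delta}=o(1).$$

Applying (8) at level $h\sqrt\eta$ shows that $\eta^{-1/2}\max_{k\le N}\|x_k\|\to0$ in probability.

It remains to find the limit of $y(t)=y_{\lfloor t/\eta\rfloor}$. By (4), $\|y_k\|\le C/\sqrt\eta$. Summing the recursion therefore gives

$$u(t):=y(t)+\int_0^tLy(s)\,ds=\sqrt\eta\sum_{k<\lfloor t/\eta\rfloor}\xi'_k+\mathcal O(\sqrt\eta).$$

By Donsker's theorem, $u$ converges weakly to $(\mathcal M,0)$. Solving for $y$ gives

$$y(t)=u(t)-\int_0^tLe^{-(t-s)L}u(s)\,ds,$$

which is continuous in $u$ for the uniform norm. Hence the first component of $y$ converges weakly to the solution of (10) started at zero.

**(ii)** Let $O=\lim X_0\Gamma^\top$. By (11), $X_0X_0^\top\to I$, so $O$ is orthogonal. Since $Y_0=T_0X_0\to0$,

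$$O^\top\Lambda_1O=\lim\Gamma W_0^\top\Lambda W_0\Gamma^\top .$$

This matrix is diagonal with nonincreasing entries and has the spectrum of $\Lambda_1$. It therefore equals $\Lambda_1$, so $O$ commutes with $\Lambda_1$.

The top block of $g_A(W)$ is $[\,I-XX^\top,\ -XY^\top\,]AW$. We have $I-XX^\top=XX^\top(T^\top T-Q)$ by (11), and $Y=TX$. So on $\mathcal K$ this block has norm at most $C\|\phi(W)\|$. On the event in Lemma 3(c), it follows that

$$\max_{k\le N}\|X_k-X_0\|\le C\eta\sum_{k<N}\|z_k\| .$$

The right side tends to zero in mean by (12). Thus $X_k\Gamma^\top\to O$ in probability, uniformly for $k\le N$.

Now write $\zeta^{(\eta)}(t)=(\eta^{-1/2}T_k)(X_k\Gamma^\top)$ with $k=\lfloor t/\eta\rfloor$. At $t=0$ this shows that $\eta^{-1/2}T_0\to\zeta(0)O^\top$. Adding the deterministic term $\eta^{-1/2}\bar T_k$ to the process in (i), we see that $\eta^{-1/2}T_k$ converges weakly to the solution $\Xi$ of (10) started at $\zeta(0)O^\top$. Hence $\zeta^{(\eta)}$ converges weakly to $\zeta=\Xi O$, and

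$$d\zeta=(\Lambda_2\zeta-\zeta\Lambda_1)\,dt+d\mathcal M\,O .$$

Entrywise, $K_{ij}=\sigma_i-\sigma_j$ and $G_{ij}^2=\mathbb E(A_{21}O)_{ij}^2$. Finally, $\sum_{i>r}G_{ij}^2=\mathbb E\|A_{21}Oe_j\|^2\le B$. □

## A.5 Proof of Theorem 3

*Proof.* Since $Q_0=0$, we have $\|z_0\|\le\gamma$. With the stated $\eta$ and $N$, Lemma 3(d) gives

$$\mathbb E\|z_N\|^2\le\frac{\delta\epsilon}6+\frac{\delta\epsilon}6 .$$

By Markov's inequality, $\mathbb P[2\|z_N\|^2>\epsilon]\le2\delta/3$. The failure probability in Lemma 3(c) is of order $\epsilon\log(1/\epsilon)$, so it is at most $\delta/3$ for small $\epsilon$. Hence, with probability at least $1-\delta$, the matrix $X_N$ is invertible and $2\|T_N\|^2\le\epsilon$.

Returning to the original basis,

$$[\widehat U;\widehat V]\,X_N^{-1}=\sqrt2\,R\,[I;T_N]=[U;V]+\sqrt2\,R_2T_N .$$

Therefore

$$\|U-\widehat UX_N^{-1}\|^2+\|V-\widehat VX_N^{-1}\|^2=2\|T_N\|^2\le\epsilon .$$

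For $\epsilon<1$, this forces $\widehat U$ and $\widehat V$ to have rank $r$. The theorem follows from $\|\sin\Theta(\widehat U,U)\|=\min_M\|U-\widehat UM\|$ and the same identity for $V$. □

## A.6 Two Standard Estimates

*Proof of (5).* We follow [10, 6]. Cheeger's inequality [13] states that a reversible transition matrix with conductance $\Phi$ has second largest eigenvalue at most $1-\Phi^2/2$. The matrix $PP^*$ is reversible with respect to $\mu$, and its conductance is the quantity $\Phi$ of Section 4.1. Since $P^*$ is the adjoint of $P$ in $L^2(\mu)$, the norm of $P$ on mean-zero functions is at most $(1-\Phi^2/2)^{1/2}$. Applying this to the function $\mathbf 1_{\{j\}}-\mu_j$ gives

$$|(P^n)_{ij}-\mu_j|\le\sqrt{\mu_j/\mu_i}\;(1-\Phi^2/2)^{n/2}.$$

Take $n=\tau-1\ge2\Phi^{-2}\log(1/\eta)-2$ and sum over $j$. This gives $\beta\le C\eta^\theta$ with $\theta=-\Phi^{-2}\log(1-\Phi^2/2)>1/2$. □

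*Proof of the bound in Remark 1.* The matrix $T_0$ depends only on the column space of $W_0$. By rotation invariance, $T_0=Z_2Z_1^{-1}$, where $Z_1\in\mathbb R^{r\times r}$ and $Z_2\in\mathbb R^{(2m-r)\times r}$ are independent standard Gaussian matrices.

The norm of row $j$ of $Z_1^{-1}$ is the reciprocal of the distance from column $j$ of $Z_1$ to the span of the other columns. This distance has the law of $|\mathcal N(0,1)|$, so it is below $\delta/(2r)$ with probability at most $\delta/(2r)$. By a union bound, $\|Z_1^{-1}\|^2\le4r^3/\delta^2$ with probability at least $1-\delta/2$.

Finally, $\mathbb E[\|T_0\|^2\mid Z_1]\le2m\|Z_1^{-1}\|^2$. By Markov's inequality, $\|T_0\|^2\le(4m/\delta)\|Z_1^{-1}\|^2$ with probability at least $1-\delta/2$. Combining the two events gives $\|T_0\|^2\le16mr^3/\delta^3$ with probability at least $1-\delta$. □
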